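# The Max k-Armed Bandit Problem Under the Extremal Types Condition Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for the max $k$-armed bandit problem are usually motivated by the Extremal Types Theorem, but their guarantees rest on other assumptions. We determine what the hypothesis of that theorem gives by itself. For every $\epsilon>0$, one strategy achieves with $(1+\epsilon)n$ trials what the best arm achieves with $n$, for all large $n$, whenever each arm lies in some domain of attraction with shape below 1. Another strategy achieves the factor $1+o(1)$ outside an exceptional set of horizons. The logarithmic measure of this set can be made to grow arbitrarily slowly, but it cannot be made finite. Both guarantees extend to the optimal adaptive strategy when the leading arms are of Fréchet or Weibull type. For the Gumbel type, every strategy loses a factor of at least $k-0.35$ against that benchmark. Finally, when the shape parameter only stays in an interval $[a,b]$, the best possible factor is $k^{\beta+o(1)}$, and we find $\beta(a,b)$ explicitly.

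**Keywords:** multi-armed bandit problem, extreme value theory, competitive ratio

## 1 Introduction

In the max $k$-armed bandit problem a player divides $n$ trials among $k$ arms with unknown payoff distributions, and keeps only the largest payoff seen. The standard example is a portfolio of randomized heuristics applied to one optimization instance, where only the best solution found matters [7].

Streeter and Smith [16] gave the first asymptotically optimal algorithm, for arms that follow a generalized extreme value (GEV) distribution exactly. They support this assumption by the Extremal Types Theorem, under whose hypothesis the maximum of a large batch of pulls is nearly GEV. Their argument leaves open whether that hypothesis is enough for a performance guarantee. The approximation error may decay arbitrarily slowly, and it is magnified when one extrapolates from a batch to the full horizon. The best arm may also change infinitely often as the horizon grows.

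This paper answers that question, and then determines what is lost when the hypothesis is weakened.

### 1.1 Summary of Results

A strategy has *slowdown* $R_n$ if its $n$ pulls are worth as much as $n/R_n$ pulls of the best arm (see §3). Round robin has slowdown at most $k+o(1)$, and asymptotic optimality means $R_n\to1$. Suppose first that every arm lies in a domain of attraction, with unknown and possibly different shapes $\xi_i<1$.

- For every $\epsilon>0$ there is a strategy with $\limsup R_n\le1+\epsilon$ on every such instance (Theorem 1).
- For every nondecreasing $f\to\infty$ there is a strategy with $R_n\to1$ outside a set $\mathcal E$ of horizons satisfying $\sum_{n\in\mathcal E,\,n\le N}1/n=O(f(N))$ (Theorem 2). No strategy achieves this with $f$ bounded (Theorem 3).
- These guarantees hold against the optimal adaptive strategy that knows the distributions, unless the leading arms have shape 0. For shape 0, the best slowdown against that benchmark lies between $k-0.35$ and $k$ (Theorem 4).

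Now suppose only that the local shape of each arm eventually stays in $[a,b]$, where $a<b<1$. This is the restriction $\xi_\ell\le\xi\le\xi_u$ of [16], with the shape allowed to vary along the tail. Theorem 5 gives the best possible slowdown, against either benchmark:

| Range of shapes | Optimal slowdown |
|---|---|
| $0<a<b$ | $\Theta\big(k^{(b-a)/(b+a(b-a))}\big)$ |
| $a<b<0$ | $\Theta\big(k^{1-b/a}\big)$ |
| $a<0\le b$ | $\Theta(k)$ |
| $a=0<b$ | $k$, up to a polylogarithmic factor |

In particular, an arbitrarily small oscillation of the shape around 0 makes round robin optimal up to a factor independent of $k$.

### 1.2 Related Work

Cicirello and Smith [7] introduced the problem and studied Gumbel arms. Later guarantees replace the GEV assumption of [16] by other restrictions. Carpentier and Valko [6] and Achab et al. [1] assume second-order Pareto tails with a known bound on the rate of convergence. Bhatt, Li and Samorodnitsky [4] assume tails asymptotic to $cx^{-\lambda}$ or $ce^{-\lambda x}$. David and Shimkin [8] assume a known lower bound on the tails. Baudry, Russac and Kaufmann [3] require one arm's tail eventually to exceed all others by a constant factor. That condition neither implies nor follows from ours. None of these results covers a whole domain of attraction.

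For arbitrary distributions, Nishihara, Lopez-Paz and Bottou [13] proved that a slowdown of $k$ is unavoidable. We take from them the comparison of horizons, the adaptive benchmark, and the idea of hiding an advantage at infinitely many scales. Their hard instances consist of widely separated atoms and lie outside the classes studied here.

We use several other known ideas. The selection rule of §4.1 combines Pickands' shape estimator [15] with extrapolation linear in $\ln n$, as in [17] and [16, Lemma 3]. The tournament of §6 follows [9, 10]. Local shape is the penultimate shape parameter of extreme value theory [11]. Competitive ratios that are fractional powers of $k$ also occur for improving bandits [5]. Our lower bound for $b\ge0$ shares with that work the device of one arm that keeps growing after the others slow down.

### 1.3 Notation

Every payoff distribution is assumed to have a finite mean. Let $h_\xi(x)=(x^\xi-1)/\xi$, with $h_0(x)=\ln x$, and let $\gamma$ be Euler's constant. Let $T$ be a random variable with $\mathbb P[T\le t]=e^{-1/t}$ for $t>0$. For a distribution function $G$, put

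$$U(t)=\inf\{x:G(x)\ge e^{-1/t}\},\qquad m(s)=\mathbb E[U(sT)]\quad(s\ge1).$$

The maximum of $n$ draws from $G$ is distributed as $U(nT)$, so $m(n)$ is its mean. We write $U_i$ and $m_i$ for arm $i$, and $m^*=\max_i m_i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Extreme Value Theory

**Definition (domain of attraction).** *We write $G\in\mathcal D(\xi)$ if there is a positive function $\sigma$ such that*

$$\frac{U(tx)-U(t)}{\sigma(t)}\to h_\xi(x)\quad\text{as }t\to\infty,\text{ for all }x>0.\tag{2.1}$$

This is equivalent to the hypothesis of the Extremal Types Theorem with limiting shape $\xi$ [12, Theorem 1.1.6]. We always take $\xi<1$; for $\xi>1$ the mean is infinite.

**Proposition 1.** *Let $G\in\mathcal D(\xi)$ have right endpoint $z=U(\infty)$. Put $\kappa=z$ if $z<\infty$ and $\kappa=0$ otherwise, and let $g=U-\kappa$.*

1. *The convergence in (2.1) is locally uniform, and $\sigma(tx)/\sigma(t)\to x^\xi$.*
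2. *The endpoint is infinite if $\xi>0$ and finite if $\xi<0$. The function $g$ is eventually nonzero, and $\sigma(t)/g(t)\to\xi$. Hence $g(tx)/g(t)\to x^\xi$ and $|g(t)|=t^{\xi+o(1)}$.*
3. *If $1<p\le2$ and $p\xi<1$, then $(U(tT)-U(t))/\sigma(t)$ is bounded in $L^p$ for large $t$.*

Parts 1 and 2 are in [12, §1.2 and Appendix B]. That text inverts $1/(1-G)$ where we invert $-1/\ln G$, which changes the argument by a factor $1+o(1)$. Part 3 follows from Pickands' theorem on convergence of moments [14]. The lower tail causes no difficulty, because the maximum of two integrable draws has a square-integrable negative part.

**Proposition 2.** *Let $G\in\mathcal D(\xi)$ and $D(t)=m(2t)-m(t)$. For fixed $x>0$,*

$$m(xt)=U(t)+\sigma(t)\big(\mathbb E h_\xi(xT)+o(1)\big),\tag{2.2}$$

$$m(xt)=\kappa+g(t)\,\Gamma(1-\xi)\,x^\xi\,(1+o(1)).\tag{2.3}$$

*The ratio $D(t)/\sigma(t)$ has a positive finite limit, and*

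$$m(e^\alpha t)-m(t)\ge\alpha D(t)\qquad(0<\alpha\le\ln2).\tag{2.4}$$

*Proof.* The limits follow from Proposition 1 and $\mathbb E T^\xi=\Gamma(1-\xi)$. Since $G^s$ is convex in $s$, the function $m$ is concave, which gives (2.4). □

**Definition (local shape).** *Suppose that $\sigma(t)=tU'(t)$ is positive, continuous and piecewise continuously differentiable for large $t$. The local shape is $\xi(t)=t\sigma'(t)/\sigma(t)$. We write $G\in\mathcal C(a,b)$ if $a\le\xi(t)\le b$ for all large $t$.*

GEV distributions have constant local shape. If $\xi(t)\to\xi$, then integration gives $G\in\mathcal D(\xi)$.

**Proposition 3.** *Let $G\in\mathcal C(a,b)$ with $b<1$. For all large $t$ and all $x\ge1$:*

- *if $a>0$, then $\frac12x^a\le U(tx)/U(t)\le2x^b$ and $\sigma(t)\le U(t)$;*
- *if $b<0$, then $x^a\le\frac{z-U(tx)}{z-U(t)}\le x^b$ and $|b|\le\frac{\sigma(t)}{z-U(t)}\le|a|$.*

*Proof.* Beyond some $t_0$ we have $x^a\le\sigma(tx)/\sigma(t)\le x^b$. If $b<0$, substitute this in $z-U(t)=\int_t^\infty\sigma(u)\,du/u$. If $a>0$, continue $\sigma$ below $t_0$ as a multiple of $t^b$ and substitute in $\int_0^t\sigma(u)\,du/u$. This integral tends to infinity and differs from $U(t)$ by a constant. □

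## 3 The Max k-Armed Bandit Problem

**Definition (instance and strategy).** *An instance is a tuple $\mathcal G=(G_1,\dots,G_k)$ with $k\ge2$. A strategy $S$ is told $n$ and $k$, and makes $n$ pulls, which may be adaptive and randomized. Its largest payoff is $M$, and $S_n(\mathcal G)=\mathbb E[M]$. The adaptive optimum is $\mathrm{OPT}(s)=\sup_SS_{\lceil s\rceil}(\mathcal G)$.*

**Definition (slowdown).** *Let*

$$R_n=\inf\{R\in[1,n]:S_n(\mathcal G)\ge m^*(n/R)\},$$

*with $\inf\emptyset=\infty$. Define $R_n^+$ in the same way with $\mathrm{OPT}$ in place of $m^*$.*

We have $R_n\le R_n^+$. Round robin sees every payoff available to a strategy with $\lfloor n/k\rfloor$ pulls, so it has $\limsup R_n^+\le k$.

By (2.2), $R_n\to1$ implies $m^*(n)-S_n\le o(\sigma_i(n))$, where $i$ is the best arm at horizon $n$. This recovers both criteria of [16]. The shortfall vanishes when the $\sigma_i$ are bounded, as for normal, exponential or Gumbel arms. The relative shortfall vanishes when payoffs are unbounded.

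Throughout, we generate the $j$th payoff as $U_{i_j}(T_j)$, where $i_j$ is the arm pulled and $T_1,T_2,\dots$ are independent copies of $T$. Put $T^*=\max_{j\le n}T_j$ and $\bar U=\max_iU_i$. Since $M\le\bar U(T^*)$,

$$\mathrm{OPT}(n)\le\mathbb E[\bar U(nT)].\tag{3.1}$$

Small values of $T^*$ can be ignored, because

$$\mathbb E\big[|M|;\,T^*\le t_0\big]\le n\,e^{-(n-1)/t_0}\sum_i\mathbb E|U_i(T)|.\tag{3.2}$$

Comparing densities gives the same bound on $\mathbb E[|U_i(nT)|;\,nT\le t_0]$ for real $n\ge1$.

## 4 An Algorithm for All Domains of Attraction

In this section $G_i\in\mathcal D(\xi_i)$ and $\xi_i<1$ for every $i$. Both of our strategies have the following form, with $\alpha\le1/100$ and $s\le n$.

> **Strategy $\mathcal S^1$:**
>
> 1. *(Tuning)* Choose $\alpha$, $\delta$ and $s$, using at most $\alpha n$ pulls.
> 2. *(Insurance)* Pull each arm $\lceil\alpha n/k\rceil$ times.
> 3. *(Exploration)* Run $\mathrm{Select}(s,\alpha,\delta)$. It uses at most $\alpha s$ pulls and returns an arm $w$. For fixed $\alpha$, $\delta$ and $\mathcal G$, and all large $s$,
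> $$\mathbb P\big[m_w(e^\alpha s)\ge m^*(s)\big]\ge1-\delta.\tag{4.1}$$
> 4. *(Exploitation)* Spend all remaining pulls on $w$.

Select is constructed in §4.1. That subsection also gives estimates $\hat\xi_i$ that use $O(k\sqrt n)$ pulls and converge to $\xi_i$ in probability.

When $\alpha n/k$ is large, step 4 has at least $(1-3\alpha)n-k\ge e^{-4\alpha}n$ pulls. Fix $\alpha$ and $u\ge\alpha n/k$, and suppose that $m_w(e^{-4\alpha}n)\ge m^*(u)$ with probability at least $1-\delta'$. Counting only step 4 on this event, and only step 2 off it, gives

$$S_n\ge(1-\delta')\,m^*(u)+\delta'\,m^*(\alpha n/k).\tag{4.2}$$

The next lemma shows that a small chance of failure costs only a little time.

**Lemma 1.** *Let $\Xi=1+\max_i|\xi_i|$. There is a $u_0$, depending only on $\mathcal G$, such that if $0<\alpha,\phi\le1/2$, $\phi s\ge u_0$ and $\delta\le\frac\alpha4(\phi/2)^\Xi$, then*

$$(1-\delta)\,m^*(e^\alpha s)+\delta\,m^*(\phi s)\ge m^*(s).$$

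*Proof.* Let $i$ be the best arm at $s$. By Propositions 1 and 2, $D_i(u)\le2^\Xi D_i(2u)$ for large $u$. Summing over $\lceil\log_2(1/\phi)\rceil$ halvings gives

$$m_i(s)-m_i(\phi s)\le2(2/\phi)^\Xi D_i(s).$$

So the second term loses at most $\alpha D_i(s)/2$. By (2.4), the first gains at least $(1-\delta)\alpha D_i(s)$. □

**Theorem 1.** *For every $\epsilon>0$ there is a strategy with $\limsup_nR_n\le1+\epsilon$ on every instance whose arms lie in $\bigcup_{\xi<1}\mathcal D(\xi)$.*

*Proof.* Fix $\alpha\le1/100$ with $e^{6\alpha}\le1+\epsilon$. In step 1, compute $\hat\Xi=2+\lceil\max_i|\hat\xi_i|\rceil$ and set

$$s=e^{-5\alpha}n,\qquad\delta=\frac\alpha8\Big(\frac\alpha{2k}\Big)^{\hat\Xi}.$$

With probability $1-o(1)$, $\hat\Xi$ is one of the finitely many integers in $[\Xi,\Xi+3]$. By (4.1), inequality (4.2) therefore holds for large $n$ with $u=s$ and $\delta'=\frac\alpha4(\frac{\alpha}{2k})^\Xi$. Lemma 1 with $\phi=\alpha/k$ gives $S_n\ge m^*(e^{-6\alpha}n)$. □

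To obtain $R_n\to1$ we must let $\alpha$ tend to 0, at a rate that depends on the unknown instance. We choose $\alpha$ by testing how Select performs at shorter horizons.

**Theorem 2.** *Let $f$ be positive, nondecreasing and unbounded. There is a strategy with the following property. For every instance whose arms lie in $\bigcup_{\xi<1}\mathcal D(\xi)$, there is a set $\mathcal E$ of horizons such that*

$$\sum_{n\in\mathcal E,\ n\le N}\frac1n=O(f(N))\qquad\text{and}\qquad\lim_{n\to\infty,\ n\notin\mathcal E}R_n=1.$$

*Proof.* Put

$$J=J(n)=\max\big\{1,\lfloor\min(f(n)^{1/4},(\ln n)^{1/3})\rfloor\big\},\qquad\omega=e^{J^2}.$$

For $j\ge1$, let $\alpha_j=1/(100j)$, $\delta_j=2^{-j}$ and $\mathcal T_j=\{e^{l\alpha_j}:l\in\mathbb N\}$. Let $s_j(n)$ be the largest point of $\mathcal T_j$ that is at most $e^{-7\alpha_j}n$.

Step 1 runs the following test for every $j\le J$ and every $s\in\mathcal T_j\cap[\omega,n/\omega]$. Write $\alpha=\alpha_j$ and $\nu=\lceil\sqrt{n/s}\,\rceil$.

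- For each arm $i$ and each $u\in\{e^{-\alpha}s,e^{2\alpha}s\}$, let $\hat m_i(u)$ be the average of $\nu$ maxima of $\lceil u\rceil$ pulls each.
- Call $w$ *acceptable* if $\hat m_w(e^{2\alpha}s)\ge\max_i\hat m_i(e^{-\alpha}s)$.
- Run $\mathrm{Select}(s,\alpha_j,\delta_j)$ $\nu$ times. The test passes if at most $2\delta_j\nu$ outputs are unacceptable.

Let $\hat\jmath$ be the largest $j$ all of whose tests pass, or 1 if there is none. Steps 2 to 4 use $\alpha_{\hat\jmath}$, $\delta_{\hat\jmath}$ and $s_{\hat\jmath}(n)$. One test costs $O(k\sqrt{ns})$ pulls. The total is $O(kJ^2n/\sqrt\omega)$, which is below $\alpha_Jn$ for large $n$.

For a pair $(j,s)$, call $w$ *good* if $m_w(e^\alpha s)\ge m^*(s)$, and *fair* if $m_w(e^{3\alpha}s)\ge m^*(e^{-2\alpha}s)$. Call the pair *bad* if $\mathrm{Select}(s,\alpha_j,\delta_j)$ returns a fair arm with probability less than $1-3\delta_j$. These notions do not depend on $n$. A test *errs* if it passes on a bad pair, or fails although (4.1) holds.

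**Claim 1.** For large $n$, the probability that some test errs is at most $2^{-J}$.

*Proof of Claim 1.* Fix $p\in(1,2]$ with $p\xi_i<1$ for all $i$. Call $\hat m_i(u)$ accurate if it lies in $[m_i(e^{-\alpha}u),m_i(e^\alpha u)]$. For large $n$, its mean lies in $[m_i(u),m_i(e^{\alpha/2}u)]$. By (2.4), inaccuracy thus requires a deviation of at least $c\alpha\sigma_i(u)$.

Independent centered variables satisfy $\mathbb E|\sum Y_l|^p\le2\sum\mathbb E|Y_l|^p$ [2]. With Proposition 1(3), this bounds the probability of inaccuracy by $C\alpha^{-2}\nu^{1-p}$.

If all $2k$ estimates are accurate, then good arms are acceptable and acceptable arms are fair. An error then requires the frequency of good outputs, or of fair outputs, to deviate from its mean by at least $\delta_j$. By Chebyshev's inequality this has probability at most $4^j/\nu$. Summing the geometric series over $s$, and then summing over $j$, gives at most

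$$CJ^44^Je^{-(p-1)J^2/2}\le2^{-J}.\qquad\square$$

Let $\mathcal E$ be the set of $n$ for which some $j\le J(n)$ has the following property: $(j,s_j(n))$ is bad, but no $(j,s)$ with $s\in\mathcal T_j\cap[\omega,n/\omega]$ is bad.

**Claim 2.** $\sum_{n\in\mathcal E,\,n\le N}1/n\le2J(N)^4+O(1)$.

*Proof of Claim 2.* Discard the finitely many $n$ for which some $s_j(n)<\omega$. Fix $j$ and a value of $J$, which fixes $\omega$. Let $s^\circ$ be the least point of $\mathcal T_j\cap[\omega,\infty)$ for which $(j,s^\circ)$ is bad. Any $n$ placed in $\mathcal E$ by these values satisfies $n/\omega<s^\circ\le n$. Such $n$ lie in $[s^\circ,\omega s^\circ)$ and contribute at most $1+J^2$ to the sum. There are at most $J(N)^2$ choices of $(j,J)$. □

Now fix $j_0$ so large that $3\delta_j\le\frac{\alpha_j}4(\frac{\alpha_j}{2k})^\Xi$ for all $j\ge j_0$. Let $n\notin\mathcal E$ be large, and condition on step 1.

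Suppose no test errs. Since $\omega\to\infty$, (4.1) shows that all tests for $j_0$ pass, so $\hat\jmath\ge j_0$. Since $n\notin\mathcal E$, the pair $(\hat\jmath,s_{\hat\jmath}(n))$ is not bad. With $\alpha=\alpha_{\hat\jmath}$, inequality (4.2) then holds for $u=e^{-10\alpha}n$ and $\delta'=3\delta_{\hat\jmath}$. By Lemma 1, the conditional mean of $M$ is at least $m^*(e^{-11\alpha_{j_0}}n)$.

If some test errs, step 2 still gives a conditional mean of at least $m^*(\alpha_Jn/k)$. Apply Lemma 1 again, with $\alpha=\alpha_{j_0}$, $\phi=\alpha_J/k$ and $\delta=2^{-J}$. This gives $S_n\ge m^*(e^{-12\alpha_{j_0}}n)$ for all large $n\notin\mathcal E$. Since $j_0$ can be arbitrarily large, the theorem follows. □

### 4.1 Selecting an Arm

#### 4.1.1 Estimating quantiles and shapes

For integers $t\ge2$ and $r\ge1$, let $Q_i(t,r)$ be the $r$th largest of $rt$ fresh pulls of arm $i$. Let $W_r$ denote the average of $r$ independent standard exponential variables.

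**Lemma 2.** *We have $Q_i(t,r)=U_i(te^Z)$, where the law of $Z$ depends only on $t$ and $r$. Under a suitable coupling, $|Z+\ln W_r|\le\ln\frac t{t-1}$.*

*Proof.* The variables $1/T_j$ are standard exponentials. The $r$th smallest of $rt$ of them is $\sum_{l=0}^{r-1}E_l/(rt-l)$, with the $E_l$ independent standard exponentials. This lies between $W_r/t$ and $W_r/(t-1)$. □

Given a scale $s$, take $t=r=\lfloor s^{1/4}\rfloor$ and put

$$\hat\xi_i=\log_2\frac{Q_i(4t,r)-Q_i(2t,r)}{Q_i(2t,r)-Q_i(t,r)},$$

or $\hat\xi_i=0$ if this is undefined. These estimates cost at most $7k\sqrt s$ pulls. By Lemma 2 and Proposition 1(1), $\hat\xi_i\to\xi_i$ in probability.

#### 4.1.2 The selection rule

Arms of shape 0 must be compared by extrapolation, since their scales may differ. Arms with a common nonzero shape and a common endpoint can be compared by a single quantile, and extrapolation could reverse their order. We therefore damp the extrapolation as $|\hat\xi_i|$ grows.

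For an integer $r$, put

$$\theta=\frac\alpha{8kr},\qquad L=\frac{\ln(1/\theta)+\gamma+\alpha/2}{\ln2},\qquad\zeta=\frac\alpha{100L}.$$

Choose the least $r$ with $\mathbb P[|\ln W_r|\ge\zeta/2]\le\delta/(4k)$. It exists because $\zeta\sqrt r\to\infty$. Let $\lambda(\xi)=L\max(0,1-L|\xi|)$.

> **Procedure $\mathrm{Select}(s,\alpha,\delta)$:**
>
> 1. Let $t=\lfloor\theta s\rfloor$. For each arm obtain $\hat\xi_i$, $Q_i=Q_i(t,r)$ and $Q_i'=Q_i(2t,r)$.
> 2. Return an arm maximizing $I_i=Q_i+\lambda(\hat\xi_i)(Q_i'-Q_i)$.

If $s$ is too small for step 1 to be carried out within $\alpha s$ pulls, the procedure returns arm 1 without pulling.

Call an arm *leading* if it has the largest endpoint and, among arms with that endpoint, the largest $|\xi_i|$. By Proposition 1(2), all leading arms have the same shape, which we denote by $\xi^*$.

**Lemma 3.** *Select satisfies (4.1).*

*Proof.* Write $Q_i=U_i(te^{Z_i})$ and $Q_i'=U_i(2te^{Z_i'})$. For large $s$, all $|Z_i|$ and $|Z_i'|$ are at most $\zeta$ with probability at least $1-\delta/2$. We work on this event, and $o(1)$ denotes convergence in probability.

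**Claim 1.** Let $F(\xi)=1+\lambda(\xi)(2^\xi-1)$. Then $\frac34\le F\le\frac54$, and

$$I_i=\kappa_i+g_i(t)F(\xi_i)\exp\big(\xi_ie_i+o(1)\big)\quad\text{with }|e_i|\le\alpha/4.$$

*Proof of Claim 1.* If $\lambda(\xi)>0$ then $|\xi|\le1/L\le1$, so $\lambda(\xi)|2^\xi-1|\le\lambda(\xi)|\xi|\le1/4$. Put $\xi=\xi_i$. By Proposition 1(2) and the continuity of $\lambda$,

$$\frac{I_i-\kappa_i}{g_i(t)}=e^{\xi Z_i}\Big(F(\xi)+\lambda(\xi)2^\xi\big(e^{\xi(Z_i'-Z_i)}-1\big)\Big)+o(1).$$

The second term in the parentheses has absolute value at most $8L\zeta|\xi|$. Taking logarithms gives the claim with $|e_i|\le23L\zeta$. □

By Claim 1 and (2.3), both $I_i$ and $m_i(s)$ equal $\kappa_i$ plus $g_i(t)$ times a factor bounded away from 0 and $\infty$. Both therefore tend to the endpoint of arm $i$. For arms with the same endpoint and different shapes, $|g_i(t)|=t^{\xi_i+o(1)}$ decides the comparison. Hence the best arm $i$ at $s$ is leading for large $s$. So is the returned arm $w$, outside an event of probability $o(1)$.

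*Case $\xi^*\ne0$.* The values $g_w(t)$ and $g_i(t)$ have the sign of $\xi^*$. By Claim 1, $I_w\ge I_i$ implies

$$\frac1{\xi^*}\ln\frac{g_w(t)}{g_i(t)}\ge-\frac\alpha2-o(1).$$

Then (2.3) gives $m_w(e^\alpha s)\ge m_i(s)$.

*Case $\xi^*=0$.* For every leading arm $l$, (2.1) and (2.2) give

$$I_l=U_l(t)+\sigma_l(t)\big(\ln(1/\theta)+\gamma+\alpha/2+Z_l+L(Z_l'-Z_l)+o(1)\big),$$

$$m_l(xs)=U_l(t)+\sigma_l(t)\big(\ln(1/\theta)+\gamma+\ln x+o(1)\big).$$

Since $3L\zeta<\alpha/4$, we obtain $m_l(s)\le I_l\le m_l(e^\alpha s)$. Hence $m_w(e^\alpha s)\ge I_w\ge I_i\ge m_i(s)$.

In both cases the conclusion holds with probability at least $1-\delta/2-o(1)$. □

## 5 Limits of the Extremal Types Condition

The requirement in Theorem 2 that $f$ be unbounded cannot be dropped.

**Theorem 3.** *Let $0\le\xi_0<1$. For every strategy there is an instance with all arms in $\mathcal D(\xi_0)$ such that, for every set $\mathcal E$ with $\sum_{n\in\mathcal E}1/n<\infty$, the slowdown $R_n$ does not tend to 1 outside $\mathcal E$.*

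*Proof.* See Appendix A. □

In particular, no choice of batch sizes turns the batching argument of [16, §3] into a guarantee that $R_n\to1$ throughout these domains.

We next compare with the adaptive optimum.

**Theorem 4.**

1. *If the leading shape $\xi^*$ is nonzero, then Theorems 1 and 2 hold with $R_n^+$ in place of $R_n$.*
2. *For every strategy and every $R<k-1+e^{\gamma-1}$, there is an instance with all arms in $\mathcal D(0)$ on which $\limsup R_n^+\ge R$.*

Here $e^{\gamma-1}>0.65$. In part 2, one arm gives an almost constant payoff, and another may offer a small chance of a much larger one. That chance lies too far out in the tail to be observed.

*Proof.* For part 1, let $\bar g$ be the maximum of $g_i$ over the leading arms, and let $\kappa$ be their common value of $\kappa_i$. For large $t$ we have $\bar U=\kappa+\bar g$, and $\bar g(tx)/\bar g(t)\to x^{\xi^*}$. So $\bar U$ defines a distribution in $\mathcal D(\xi^*)$, with $\sigma=\xi^*\bar g$. By (3.1) and (2.3),

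$$\mathrm{OPT}(s)\le\kappa+\bar g(s)\Gamma(1-\xi^*)(1+o(1)).$$

For fixed $\alpha>0$, $m^*(e^\alpha s)$ has the same expansion with $\bar g(s)$ multiplied by $e^{\alpha\xi^*}$. Since $\bar g$ has the sign of $\xi^*$, we get $\mathrm{OPT}(s)\le m^*(e^\alpha s)$ for large $s$. As $\alpha$ is arbitrary, part 1 follows.

For part 2, see Appendix A. □

## 6 Arms Whose Shape Does Not Converge

Let $\rho_k(a,b)=\inf_S\sup_{\mathcal G}\limsup_nR_n$, where $\mathcal G$ ranges over instances with $k$ arms in $\mathcal C(a,b)$. Define $\rho_k^+(a,b)$ from $R_n^+$ in the same way. Then $\rho_k\le\rho_k^+\le k$.

In this section $d=b-a$, constants depend only on $a$ and $b$, and $o(1)$ refers to $n\to\infty$ with the instance fixed. Put $\Lambda=\max(1,|a|)$ and $r_j=\lceil4\Lambda\rceil j^4$.

A *tournament at scale $t$* proceeds in rounds. In round $j$ the surviving arms are paired, with a bye if their number is odd. In each pair, the arm with the larger $Q_i(t,r_j)$ survives. With $q$ entrants, at most $4q2^{-j}$ arms play in round $j$, so the tournament costs at most $C_0qt$ pulls for a constant $C_0$.

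> **Strategy $\mathcal S^2(q)$:**
>
> 1. *(Insurance)* Pull each arm $\lfloor n/(3k)\rfloor$ times.
> 2. *(Exploration)* Choose a uniformly random set $\mathcal B$ of $q$ arms. Run a tournament on $\mathcal B$ at scale $t=\lfloor n/(3C_0q)\rfloor$.
> 3. *(Exploitation)* Spend all remaining pulls on the winner $w$.

**Theorem 5.** *Let $a<b<1$, and put*

$$\beta=\begin{cases}d/(b+ad)&\text{if }a>0,\\ 1&\text{if }a\le0\le b,\\ 1-b/a&\text{if }b<0.\end{cases}$$

*If $a\ne0$, then $\rho_k(a,b)$ and $\rho_k^+(a,b)$ are both $\Theta(k^\beta)$. If $a=0$, both lie between $ck/(\ln k)^{1+1/b}$ and $k$.*

*Proof.* The lower bounds are proved in Appendix A. Round robin gives the upper bound when $a\le0\le b$, so two cases remain.

If $a>0$, put $V_i(t)=\ln U_i(t)$. If $b<0$, let $z$ be the largest endpoint and put $V_i(t)=-\ln(z-U_i(t))$. By Proposition 3, each $V_i$ is $\Lambda$-Lipschitz in $\ln t$ beyond some $t_0$.

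**Claim 1.** Fix $\mathcal B$ and $i\in\mathcal B$. For large $n$ there is a random variable $Y$ with $\mathbb Ee^{\Lambda Y}\le C$ such that, with probability $1-o(1)$,

$$V_w(t)\ge V_i(t)-\Lambda Y.$$

*Proof of Claim 1.* Follow arm $i$, switching to its opponent whenever the followed arm loses. This path ends at $w$. Let $Z_j$ and $Z_j'$ be the errors of Lemma 2 in the path's match in round $j$, using independent copies for a bye. Put $Y=\sum_j(|Z_j|+|Z_j'|)$.

With probability $1-o(1)$, all the points $te^{Z_j}$ and $te^{Z_j'}$ exceed $t_0$. Round $j$ then lowers the value of $V(t)$ along the path by at most $\Lambda(|Z_j|+|Z_j'|)$.

For $r\ge4\Lambda$, the moments $\mathbb EW_r^{\pm2\Lambda}$ are bounded and $\mathbb E(\ln W_r)^2=O(1/r)$. Using $e^x\le1+xe^x$ and Cauchy–Schwarz,

$$\mathbb Ee^{\Lambda|\ln W_r|}\le1+Cr^{-1/2}.$$

The errors are independent, so Lemma 2 gives $\mathbb Ee^{\Lambda Y}\le(1+o(1))\prod_j(1+Cj^{-2})^2$, which is bounded. □

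Let $R=Kk^\beta$ for a constant $K\ge1$ to be chosen. Let $s=n/R$, and let $i$ maximize $U_i(s)$.

*Case $a>0$.* Take $q=\lceil k^{1-a\beta}\rceil$. By (3.1) and Proposition 3, $\mathrm{OPT}(s)\le CU_i(s)$. Also $m_l(n/3)\ge cU_l(n)>0$ for every arm $l$ and large $n$. By Claim 1 and Markov's inequality, there is a constant $c_0\in(0,1]$ such that, given $\mathcal B$,

$$U_w(t)\ge c_0\max_{l\in\mathcal B}U_l(t)$$

with probability at least $1/2$. Let $H=\{l:U_l(t)\ge c_0U_i(t)\}$.

Suppose $|H|\ge k/(2q)$. Then $\mathcal B$ meets $H$ with probability at least $1/3$. So with probability at least $1/6$ we have $U_w(t)\ge c_0^2U_i(t)$, and Proposition 3 gives

$$U_w(n)\ge cU_i(t)(n/t)^a\ge cU_i(s)R^a\min\{1,(R/q)^d\}.$$

Suppose instead that $|H|<k/(2q)$. Then $\mathcal B\cap H=\{i\}$ with probability at least $\frac qk(1-|H|\frac qk)\ge\frac q{2k}$. So $w=i$ with probability at least $q/(4k)$, and in that event $U_w(n)\ge\frac12R^aU_i(s)$.

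In either situation,

$$S_n\ge cU_i(s)R^a\min\{q/k,\ (R/q)^d\}.$$

Since $d(1-\beta-a\beta)=a\beta$, the minimum is at least $ck^{-a\beta}$. Thus $S_n\ge cK^aU_i(s)$, which exceeds $\mathrm{OPT}(s)$ for a large constant $K$.

*Case $b<0$.* Take $q=k$ and write $\Delta_l=z-U_l$. For large $n$, arm $i$ has endpoint $z$. By (3.1) and Proposition 3, $z-\mathrm{OPT}(s)\ge c\Delta_i(s)$. For an arm $l$ with endpoint $z$, Proposition 3, (3.2) and $\mathbb ET^a<\infty$ give

$$z-m_l(u)\le C\Delta_l(u)\quad\text{for large }u.\tag{6.1}$$

Arms with smaller endpoints have bounded $V_l$. So with probability $1-o(1)$, the inequality of Claim 1 holds and $w$ has endpoint $z$. On this event,

$$z-m_w(n/3)\le C\Delta_w(t)(n/t)^b\le Ce^{\Lambda Y}\Delta_i(t)(n/t)^b\le Ce^{\Lambda Y}\Delta_i(s)R^b\max\{1,k/R\}^d.$$

Off this event we use step 1, which is independent of the tournament. By (6.1), this contributes $o(\Delta_i(s))$ to $z-S_n$. Since $b\beta+d(1-\beta)=0$, we obtain

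$$z-S_n\le(CK^b+o(1))\Delta_i(s).$$

For a large constant $K$, this is less than $z-\mathrm{OPT}(s)$. □

## 7 Conclusions

The hypothesis of the Extremal Types Theorem is enough to match the best arm within a factor $1+\epsilon$ in time, whatever the number of arms. It gives the factor $1+o(1)$ at almost all horizons, but not at all of them. In the Gumbel domain it gives almost no worst-case advantage over round robin against the adaptive optimum. When the shape is only bounded, the optimal slowdown is an explicit power of $k$.

Our guarantees are asymptotic and assume a known horizon. We have not closed the logarithmic gap at $a=0$ in Theorem 5, and Theorem 3 does not treat negative shapes.

## Appendix A

Fix a strategy $S$ and a shape $\xi_0<1$. Every arm below has $U(t)=h_{\xi_0}(t)$ for $t\le1$, and is specified for $t>1$ by a piecewise constant local shape. An instance is *settled* if, for all large $t$, its arms have the same $U(t)$ and have shape $\xi_0$.

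A *failure* is a strict inequality $S_n<m^*(n/R)$ or $S_n<\mathrm{OPT}(n/R)$, for specific $n$ and $R$. We write $N_i$ for the number of pulls of arm $i$.

Where an arm has shape $\xi_0$, it has the form $U(t)=A+Bt^{\xi_0}/\xi_0$, or $U(t)=A+B\ln t$ if $\xi_0=0$. A *dip* replaces the shape by some $a<\xi_0$ on an interval $[\tau,y\tau]$. By direct integration, a dip multiplies $B$ by $y^{a-\xi_0}$ and adds to $A$ the amount

$$\begin{cases}B\tau^{\xi_0}h_a(y)(1-a/\xi_0)&\text{if }\xi_0\ne0,\\ B\big((1-y^a)\ln\tau+h_a(y)-y^a\ln y\big)&\text{if }\xi_0=0.\end{cases}\tag{A.1}$$

The following lemma combines failures at different scales into one instance.

**Lemma 4.** *Let $a_l<\xi_0\le b_l\le\bar b<1$ for $l=1,2,\dots$. Suppose that the following stage can be carried out for every $l$, every settled instance and every $t_l\ge1$.*

> *Change the shapes beyond $t_l$, using finitely many pieces with values in $[a_l,b_l]$. Name finitely many failures on the resulting instance, at horizons above $t_l$. If $\xi_0<0$, the resulting arms must eventually have shape $\xi_0$ and must share an endpoint.*

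*Then stages $1,2,\dots$ can be carried out in succession, at disjoint sets of horizons, so that all named failures occur on one instance. Its shapes lie in $[a_l,b_l]$ between $t_l$ and $t_{l+1}$, where $t_l\to\infty$.*

*Proof.* All arms under consideration satisfy $0\le U(t)\le h_{\bar b}(t)$ for $t\ge1$. So $|U(T)|$ has a common integrable bound. If two instances agree on $(0,t']$, runs of any strategy on them coincide unless $T^*>t'$. By dominated convergence, at a fixed horizon the values of $S_n$, $m^*$ and $\mathrm{OPT}$ on the two instances differ by an amount that tends to 0 uniformly as $t'\to\infty$. Hence finitely many failures survive every change made beyond a sufficiently large $t'$.

Start with $k$ arms of constant shape $\xi_0$. After stage $l$, choose such a $t'$ beyond all changes of shape, and reset every shape to $\xi_0$ from there on. We now settle the instance by giving each arm one dip of shape $a_l$ beyond $t'$.

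First choose the ratios $y_i>1$ so that the new values of $B_i$ are equal. Then choose the positions $\tau_i$ so that the new values of $A_i$ are equal. For $\xi_0\ge0$ this is possible because (A.1) is continuous in $\tau$ and tends to $+\infty$. For $\xi_0<0$ it is possible because the $A_i$ are already equal, and (A.1) is continuous, negative and tends to 0.

Take $t_{l+1}>t_l+1$ beyond these dips and beyond all horizons named so far, and continue. The limiting instance has the required properties. □

**Proof of Theorem 3.** Suppose that on every instance with arms in $\mathcal D(\xi_0)$, the strategy has $R_n\to1$ outside a set with $\sum1/n<\infty$. We apply Lemma 4 with the intervals $[\xi_0-\eta_l,\xi_0+\eta_l]$, where $\eta_l\downarrow0$ and $\xi_0+\eta_1<1$. Consider one stage, and write $\eta=\eta_l$.

If $\xi_0>0$, give the same dip to arms $2,\dots,k$. If $\xi_0=0$, do this and also give arm 1 a later dip with the same ratio $y$. Call the result $\mathcal G^0$. Its arms eventually have shape $\xi_0$, and arms $2,\dots,k$ eventually agree. Moreover $(U_1(t)-U_2(t))/t^{\xi_0}$ has a positive finite limit. Let $\mathcal E$ be the exceptional set of $\mathcal G^0$.

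**Claim 1.** On $\mathcal G^0$, $\mathbb E[n-N_1]=o(n)$ as $n\to\infty$ outside $\mathcal E$.

*Proof of Claim 1.* We have $m_1(n)-S_n=\mathbb E[U_1(T^*)-M]$. The integrand is nonnegative once $T^*$ exceeds a fixed value, and the remainder is negligible by (3.2).

Fix $K>1$. Let $\mathcal A_j$ be the event that $i_j\ne1$, that $T_j>2Kn$, and that every other $T_l$ is at most $Kn$. These events are disjoint. On each of them the integrand is at least $c_Kn^{\xi_0}$, for some $c_K>0$. Separating the pulls before, at and after time $j$ gives

$$\mathbb P[\mathcal A_j]\ge\frac{\mathbb P[i_j\ne1]-1/K}{4eKn}.$$

On the other hand, $R_n\to1$ and (2.2) give $m_1(n)-S_n\le o(n^{\xi_0})$. Summing over $j$ yields $\limsup\mathbb E[n-N_1]/n\le1/K$, and $K$ is arbitrary. □

Fix a small $\theta>0$ and let $N\to\infty$. Form $\mathcal G^1$ by giving arm 2 the shape $\xi_0+\eta$ beyond $\theta N$. Let $n\in[N,2N]\setminus\mathcal E$.

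The runs on $\mathcal G^0$ and $\mathcal G^1$ agree unless some pull of arm 2 has $T_j>\theta N$. By Claim 1 this has probability $o(1)$, uniformly in $n$. On $\mathcal G^1$,

$$N^{-\xi_0}(M-U_1(N))^+\le C_\theta\big(1+(T^*/N)^{\xi_0+\eta}\big),$$

and the right side is uniformly integrable. When the runs agree, $M\le U_1(\max(T^*,N))$. So for large $N$,

$$S_n(\mathcal G^1)\le U_1(N)+CN^{\xi_0},$$

where $C$ does not depend on $\theta$.

On $\mathcal G^0$ we have $m_2(N/2)\ge U_1(N)-CN^{\xi_0}$. Passing to $\mathcal G^1$ never lowers $U_2$, and at every $t\ge N$ it raises $U_2(t)$ by at least

$$cN^{\xi_0}\theta^{\xi_0}\big(h_{\xi_0+\eta}(1/\theta)-h_{\xi_0}(1/\theta)\big).$$

The coefficient of $N^{\xi_0}$ tends to infinity as $\theta\to0$. So for small $\theta$ and large $N$, we have $S_n<m^*(n/2)$ on $\mathcal G^1$ for all $n\in[N,2N]\setminus\mathcal E$. For large $N$, the reciprocals of these horizons sum to at least $1/2$.

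Lemma 4 now gives an instance whose local shapes tend to $\xi_0$, and on which $R_n\ge2$ for a set of horizons with $\sum1/n=\infty$. This contradicts our supposition. □

**Proof of Theorem 4, part 2.** We may assume $R>k-1$. Choose $y$ with

$$1-\frac{k-1}R<y<\frac{e^{\gamma-1}}R.$$

Then $\ln y+1<\gamma-\ln R$. So for all sufficiently small $\eta>0$,

$$h_{-\eta}(y)+y^{-\eta}<\mathbb Eh_{-\eta}(T/R).\tag{A.2}$$

Apply Lemma 4 with $\xi_0=0$ and the intervals $[-\eta_l,0]$, where $\eta_l\downarrow0$ and each $\eta_l$ satisfies (A.2). Consider one stage, with $\eta=\eta_l$.

Give arms $2,\dots,k$ a common dip that halves $B$. Choose the origin and unit of payoff so that, for large $v$, $U_i(e^v)=v$ for $i\ge2$ and $U_1(e^v)=2v+\mathrm{const}$.

Let $v_1\to\infty$. Give arm 1 the shape $-\eta$ beyond $e^{v_1}$, so that its endpoint is $x=2v_1+O(1)$. Put $v_0=x-1-1/\eta$ and $n=\lfloor e^{v_0}/v_0\rfloor$. We consider $k$ instances.

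- In $\mathcal G^0$, arms $2,\dots,k$ have shape $-\eta$ beyond $e^{v_0}$, and hence endpoint $x-1$.
- For $i\ge2$, $\mathcal G^i$ is the same except that arm $i$ keeps shape 0.

Let $u_i=\mathbb E[N_i]/n$ on $\mathcal G^0$.

*Case $u_1\le y$.* Work on $\mathcal G^0$ and put $x'=U_1(yn)$. For large $v_1$, only arm 1 can exceed $x'$. Its mean excess over $x'$ is at most

$$\int_{yn}^\infty\sigma_1(u)u^{-2}\,du\le\sigma_1(n)\,y^{-1-\eta}/n.$$

Bounding $M$ by $x'$ plus the sum of all excesses gives

$$S_n\le U_1(n)+\sigma_1(n)\big(h_{-\eta}(y)+y^{-\eta}\big).$$

By (3.2) with $t_0=e^{v_1}$,

$$m_1(n/R)=U_1(n)+\sigma_1(n)\big(\mathbb Eh_{-\eta}(T/R)+o(1)\big).$$

So (A.2) gives $S_n<\mathrm{OPT}(n/R)$ for large $v_1$.

*Case $u_1>y$.* Some $i\ge2$ has $u_i\le(1-y)/(k-1)<1/R$. Work on $\mathcal G^i$. The run differs from the run on $\mathcal G^0$ with probability at most $ne^{-v_0}=o(1)$. Only arm $i$ can exceed $x$, and its mean excess is at most $e^{-x}$. Hence

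$$S_n\le x+ne^{-x}(u_i+o(1)).$$

With $\lceil n/R\rceil$ pulls, one can pull arm 1 $\lceil n/v_0\rceil$ times and spend the rest on arm $i$. Let $M_1$ and $M_i$ be the two maxima. Since $M_1\le x$, the result is at least $M_1+(M_i-x)^+$.

Now $ne^{-x}=\Theta(1/v_0)$, whereas $x-\mathbb EM_1=e^{-\eta v_1(1+o(1))}$, which is much smaller. Also, for some $n'\sim n/R$,

$$\mathbb E(M_i-x)^+=\int_x^\infty\big(1-e^{-n'e^{-v}}\big)\,dv\sim ne^{-x}/R.$$

Thus $\mathrm{OPT}(n/R)\ge x+ne^{-x}(1/R-o(1))>S_n$ for large $v_1$.

Each stage therefore yields a failure. Lemma 4 gives an instance with local shapes tending to 0, on which $R_n^+\ge R$ infinitely often. □

**Proof of the lower bounds in Theorem 5.** Apply Lemma 4 with $\xi_0=b$ and every interval equal to $[a,b]$. It suffices to produce, from any settled instance, one failure $S_n<m^*(n/R)$ with $R$ of the claimed order. We may assume that $k$ is large. Below, $\tau\to\infty$ through values that make $n$ an integer.

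*Case $b\ge0$.* Let $R\ge3$, $y\ge2$ and $n=Ry\tau$. In $\mathcal G^0$, every arm switches from shape $b$ to shape $a$ at $\tau$. Choose $i$ with $\mathbb E[N_i]\le n/k$ on $\mathcal G^0$. In $\mathcal G^i$, arm $i$ switches at $y\tau$ instead. We work on $\mathcal G^i$, measuring payoffs from $U(\tau)$ in units of $\sigma(\tau)$.

By (3.2), once $y$ exceeds a constant,

$$m_i(n/R)\ge\mathbb Eh_b\big(y\min(T,1)\big)-o(1)\ge c_1h_b(y)$$

for a constant $c_1>0$.

Put $\psi(u)=\int_1^\infty\min(1,u/x)\,x^{a-1}dx$. If a positive random variable $X$ satisfies $\mathbb P[X>x]\le u/x$ for all $x\ge1$, then $\mathbb E[h_a(X)^+]\le\psi(u)$.

Call a pull *special* if it is a pull of arm $i$ with $T_j>\tau$. The runs on the two instances agree until the first special pull. So a special pull occurs with probability at most $n/(k\tau)=Ry/k$. Every other payoff is at most $h_a(T^*/\tau)^+$, whose mean is at most $\psi(Ry)$.

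Given that a special pull occurs, let $T'$ be the largest $T_j$ from the first such pull onward. Then $\mathbb P[T'>u]\le(2\tau+n)/u\le3n/u$. Every special payoff is at most $h_b(y)+y^bh_a(T'/(y\tau))^+$. Therefore

$$S_n\le\psi(Ry)+\frac{Ry}k\big(h_b(y)+y^b\psi(3R)\big)\le\psi(Ry)+C\,\frac{Ry\,\psi(3R)}k\,h_b(y).$$

For $u\ge2$, $\psi(u)$ is $O(u^a)$, $O(\ln u)$ or $O(1)$, according as $a>0$, $a=0$ or $a<0$. In these three cases take, respectively,

$$y=KR^{a/d},\qquad y=K(\ln R)^{1/b},\qquad y=K.$$

For a large constant $K$, this makes $\psi(Ry)\le c_1h_b(y)/3$. The second term is also at most $c_1h_b(y)/3$ provided that, respectively,

$$R^{1+a+a/d}\le ck,\qquad R(\ln R)^{1+1/b}\le ck,\qquad R\le ck.$$

Since $1+a+a/d=1/\beta$ when $a>0$, these conditions give the claimed bounds.

*Case $b<0$.* The settled instance has $\sigma(t)=Bt^b$ for large $t$. Let $n=k\tau/2$ and $y=k/(2R)\ge2$, so that $n/R=y\tau$. In $\mathcal G^0$, every arm has a dip of shape $a$ on $[\tau,2\tau]$. Choose $i$ with $\mathbb E[N_i]\le n/k$ on $\mathcal G^0$. In $\mathcal G^i$, the dip of arm $i$ is on $[\tau',y\tau']$ instead, where

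$$(\tau')^bh_a(y)=\tau^bh_a(2).$$

By (A.1), all arms of $\mathcal G^i$ have the same endpoint $z$. Since $h_a(2)\le h_a(y)\le1/|a|$, we have $\tau\le\tau'\le C\tau$.

Work on $\mathcal G^i$. With probability at least $1/2$, no pull of arm $i$ has $T_j>\tau$, and the run is then the same as on $\mathcal G^0$. With probability at least $3/4$, $T^*\le4n$. The arms of $\mathcal G^0$ have $\sigma(t)\ge2^{-d}Bt^b$ beyond $\tau$. Hence

$$z-S_n\ge cBn^b.$$

Our arms have shapes in $[a,b]$ for all $t>0$, so Proposition 3 and (6.1) apply with no threshold on $t$. They give

$$z-m_i(y\tau)\le C\sigma_i(y\tau)\le CB(y\tau)^by^{-d}\le CBn^bR^{-a}k^{-d}.$$

Taking $R=ck^{d/|a|}=ck^{1-b/a}$ with $c$ small yields $S_n<m_i(n/R)$. □
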